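# Alternating and Averaged Entropic Projections for Two-Marginal Feasibility Problems without Finite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^0$ be a probability density on a product of two arbitrary probability spaces. We look for a doubly stochastic density which vanishes wherever $x^0$ does, and we assume only that one exists. All solutions may have infinite entropy relative to $x^0$. We prove that alternating entropic projections (the Sinkhorn iteration) and iterated geometric means of entropic projections converge in $L^1$ to a solution. So do relaxed arithmetic means with a nonsummable relaxation sequence, if this sequence is square summable or one of the spaces is countable. This extends the Sinkhorn–Knopp theorem from matrices to integrable kernels, and gives a necessary and sufficient condition for the solvability of the Schrödinger system with a measurable kernel. If three marginals, or starting measures without a density, are allowed, then no method whose iterates depend continuously on the starting point solves all consistent problems.

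**Keywords:** convex feasibility problem, entropic projection, iterative proportional fitting, doubly stochastic kernel, Schrödinger system

## 1. Introduction

**1.1.** Let $(S,\mu)$ and $(T,\nu)$ be probability spaces, and let $L^1_+$ be the cone of nonnegative $\mu\otimes\nu$-integrable functions. All norms below are $L^1$ norms, and an integral with no indicated measure is taken with respect to $\mu\otimes\nu$. The marginals of $x\in L^1_+$ are

$$Rx(s)=\int_T x(s,t)\,d\nu(t),\qquad Cx(t)=\int_S x(s,t)\,d\mu(s).$$

Put $Q_1=\{x\in L^1_+\mid Rx=1\}$, $Q_2=\{x\in L^1_+\mid Cx=1\}$ and $Q=Q_1\cap Q_2$. Write $z\ll x$ if $z=0$ almost everywhere on $\{x=0\}$. We study the following convex feasibility problem: *Given $x^0\in L^1_+$ with $\|x^0\|=1$, find a point of*

$$Q(x^0):=\{z\in Q\mid z\ll x^0\}. \tag{1}$$

The problem is *consistent* if this set is nonempty. In terms of measures, $\mu$ and $\nu$ are the prescribed marginals, and the starting measure is assumed to have a density with respect to their product.

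**1.2.** The Bregman distance of the negative entropy is

$$D(y,x)=\int\Big(y\ln\frac yx-y+x\Big)\in[0,\infty]. \tag{2}$$

We use the same symbol for functions on $S$ or on $T$. The *entropic projections* onto $Q_1$ and $Q_2$ are $\Pi_1x=x/Rx$ and $\Pi_2x=x/Cx$. These formulae make sense whenever the marginals of $x$ are positive, even if the distance from $x$ to the set is infinite.

Fix $w\in(0,1)$ and numbers $\lambda_k\in(0,1]$ with $\sum_k\lambda_k=\infty$. We consider three ways of combining the projections:

$$x^{2k+1}=\Pi_1x^{2k},\qquad x^{2k+2}=\Pi_2x^{2k+1}; \tag{3}$$

$$x^{k+1}=(\Pi_1x^k)^w\,(\Pi_2x^k)^{1-w}; \tag{4}$$

$$x^{k+1}=(1-\lambda_k)x^k+\lambda_k\big[w\,\Pi_1x^k+(1-w)\,\Pi_2x^k\big]. \tag{5}$$

Method (3) is known as iterative proportional fitting or the Sinkhorn iteration. Method (4) is the simultaneous method based on geometric means (see [6, 7]). Method (5) with $\lambda_k=1$ is the averaged entropic projection method of Butnariu, Censor and Reich [5]. If the problem is consistent, then $Rx^0$ and $Cx^0$ are positive almost everywhere. Hence the three sequences are well defined, and their terms have the same zero set as $x^0$.

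The theorem of [5] concerns convex sets whose closed convex hull lies in the open orthant of $\mathbf R^n$. It says that averaging finds a solution whenever there is one. Its proof, like Bregman's [3], rests on the decrease of $D(z,x^k)$ for a solution $z$. In $L^1$ this quantity can be infinite for every solution, already for a Gaussian kernel and one heavy-tailed marginal (Section 4.1). We ask whether consistency alone still implies convergence.

**1.3.** Theorem 3.3 shows that it does for (3) and (4), with convergence in norm and with no further assumption. For (5) we obtain the same conclusion if $\sum_k\lambda_k^2<\infty$. We also obtain it without this restriction, and so for the original method of [5], if $S$ or $T$ is countable or if some solution has finite entropy.

Corollary 3.4 characterizes the measurable kernels $\kappa$ for which some $u(s)\kappa(s,t)v(t)$ is doubly stochastic, that is, for which the Schrödinger system is solvable. In particular, this holds for every positive integrable kernel. Section 4 shows that neither the restriction to two marginals nor the existence of a starting density can be removed.

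**1.4.** For matrices, the convergence of (3) is due to Sinkhorn and Knopp [19], and to Csiszár [8] for general linear constraints. The scaling criterion is due to Brualdi [4] and Menon [15].

On general spaces, Rüschendorf [18] proved the norm convergence of (3) under boundedness conditions. Nutz and Wiesel [16] proved it for $x^0=e^{-c}$ with $c$ continuous and exponentially integrable. Léger [14] estimated the error in the marginals when the entropy is finite, and Ghosal and Nutz [9] obtained rates under moment conditions. The recent analysis of several constraints in [13] also works with finite entropy. Method (5) is a relaxed EM algorithm. The continuous theory of that algorithm in [11, 17] assumes finite entropy and a forward operator with a bounded kernel, which excludes $R$ and $C$.

Infinite entropy is allowed in Beurling's existence theorem [1] and in the weak stability theory of Ghosal, Nutz and Bernton [10]. Both concern positive continuous kernels. For kernels with zeros, the scaling theorems of Borwein, Lewis and Nussbaum [2] are based on entropy minimization. We know of no earlier convergence theorem on general spaces which assumes only consistency.

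**1.5.** As in [10, 16], we first show that the marginals converge and then apply a stability theorem. The main new ingredient is Theorem 2.4, which gives stability in norm without continuity, positivity or finite entropy. Its proof uses a solution only to compare masses across level sets of the scaling factors.

The convergence of the marginals follows from Bregman's inequality with an inexact comparison point, a device familiar from the analysis of noisy data [11, 17]. Arithmetic averaging does not preserve the product form of the iterates. For countable $S$ we handle it through a symmetry particular to arithmetic means, together with an adaptation of the ordered sums used in consensus theory [12].

## 2. Rescaled kernels: stability in norm

**2.1.** The *residual* of $x\in L^1_+$ is $\rho(x)=\|Rx-1\|+\|Cx-1\|$. For measurable $A\subseteq S$ and $B\subseteq T$ we have

$$\int_{(A\times B)^c}x\le\mu(A^c)+\nu(B^c)+\rho(x). \tag{6}$$

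Throughout this section, $\kappa\in L^1_+$ satisfies $Q(\kappa)\ne\emptyset$. The set $Q(\kappa)$ is closed under countable convex combinations. It therefore contains an element $z$ for which the measure of $Z:=\{z>0\}$ is maximal. By convexity, every element of $Q(\kappa)$ vanishes outside $Z$. We fix this $z$.

We consider sequences $x_n,\kappa_n\in L^1_+$ such that

$$x_n(s,t)=\kappa_n(s,t)\,e^{f_n(s)-g_n(t)},\qquad \|\kappa_n-\kappa\|\to0,\qquad \rho(x_n)\to0. \tag{7}$$

Here $f_n$ and $g_n$ are real measurable functions, not necessarily integrable.

**2.2.** We first split $z$ into connected blocks.

**Lemma.** *There are finite or countable measurable partitions $\{S_j\}$ of $S$ and $\{T_j\}$ of $T$, up to null sets, with $\mu(S_j)=\nu(T_j)>0$ and with the following properties:*

(i) *$z$ vanishes outside $\bigcup_jS_j\times T_j$;*

(ii) *If $\varphi_n:S\to[-1,1]$ and $\psi_n:T\to[-1,1]$ are measurable and $\int|\varphi_n(s)-\psi_n(t)|\,z\to0$, then along a subsequence both converge in norm. For each $j$, their limits are equal to one and the same constant on $S_j$ and on $T_j$.*

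**Proof:** Let $\varphi_n,\psi_n$ be as in (ii). Along a subsequence they converge weakly in $L^2$ to some $\varphi,\psi$. Being uniformly bounded, they converge when tested against any integrable function. Thus the functions $s\mapsto\int_Tz(s,t)\psi_n(t)\,d\nu(t)$ converge almost everywhere and boundedly. Since $Rz=1$, their distance from $\varphi_n$ is at most $\int|\varphi_n-\psi_n|z$. Hence $\varphi_n\to\varphi$ in norm, and likewise $\psi_n\to\psi$. Since $z\in Q$, we may pass to the limit and obtain $\varphi(s)=\psi(t)$ almost everywhere on $Z$.

Let $\mathcal I$ consist of the measurable sets $A\subseteq S$ having a measurable partner $B\subseteq T$ with $1_A(s)=1_B(t)$ almost everywhere on $Z$. The partner is unique up to a null set, and $\nu(B)=\mu(A)$. Taking partners respects complements and countable unions, so $\mathcal I$ is a $\sigma$-algebra.

By the first paragraph, $\{1_A\mid A\in\mathcal I\}$ is relatively compact in norm. If $\mu|_{\mathcal I}$ had a nonatomic part of mass $\eta>0$, repeated halving would give a sequence in $\mathcal I$ whose pairwise symmetric differences have measure $\eta/2$. Thus $\mu|_{\mathcal I}$ is purely atomic.

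Let $S_j$ be its atoms and $T_j$ their partners. Then (i) holds. The sets $\{\varphi>c\}$ belong to $\mathcal I$, so $\varphi$ is constant on $S_j$. By (i) and $Cz=1$, the function $\psi$ takes the same value on $T_j$. □

**2.3.** Where $f_n-g_n$ is very negative, $x_n$ has little mass. Where it is very positive, $z$ has little mass. The next lemma uses the near equality of the marginals to make both estimates two-sided.

**Lemma.** *Assume* (7). *Let $h_n:\mathbf R\to[-1,1]$ be nondecreasing functions whose Lipschitz constants $\ell_n$ tend to zero, and put $\Delta_n(s,t)=h_n(f_n(s))-h_n(g_n(t))$. Then*

$$\int|\Delta_n|\,(x_n+z)\to0 .$$

**Proof:** We have $\Delta_n^\pm\le\ell_n(f_n-g_n)^\pm$. Since $ue^{-u}\le1$ for $u\ge0$,

$$\int\Delta_n^-x_n\le\ell_n\|\kappa_n\|\to0 .$$

For $L>0$ let $W_n=\{f_n-g_n>L\}$. Then

$$\int\Delta_n^+z\le\ell_nL+2\int_{W_n}z,\qquad \int_{W_n}\kappa\le\|\kappa-\kappa_n\|+e^{-L}\|x_n\| .$$

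The finite measure with density $z$ is absolutely continuous with respect to the one with density $\kappa$. Letting first $n$ and then $L$ tend to infinity, we get $\int\Delta_n^+z\to0$.

Finally, $\Delta_n$ is a difference of functions of one variable bounded by 1, so $|\int\Delta_n(x_n-z)|\le\rho(x_n)$. Therefore

$$\int\Delta_n^+x_n+\int\Delta_n^-z\le\rho(x_n)+\int\Delta_n^-x_n+\int\Delta_n^+z\to0. \qquad\square$$

**2.4.** We can now prove the stability theorem.

**Theorem.** *Let $\kappa\in L^1_+$ and $Q(\kappa)\neq\emptyset$. At most one element of $Q$ has the form*

$$\sigma(\kappa)=\kappa\,1_Z\,e^{f(s)-g(t)} \tag{8}$$

*with $f$ and $g$ real and measurable. If $\{x_n\}$ satisfies* (7), *then this element exists and $\|x_n-\sigma(\kappa)\|\to0$.*

**Proof:** If $x,x'\in Q$ both have the form (8), then $x'=xe^{u(s)-v(t)}$ for some $u,v$. The function $(x'-x)(\arctan u-\arctan v)$ is nonnegative, and it is positive wherever $x'\ne x$. Its integral is zero because $x$ and $x'$ have the same marginals. Hence $x=x'$.

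It now suffices to show that every sequence satisfying (7) has a subsequence which converges in norm to a function of the form (8). We pass to subsequences without changing notation. Let $\chi(u)=\max\{-1,\min\{u,1\}\}$.

*Step 1: The scaling factors are bounded in measure after centering.* Let $c_{n,j}$ be a median of $f_n$ on $S_j$. Define $\tilde f_n=f_n-c_{n,j}$ on $S_j$ and $\tilde g_n=g_n-c_{n,j}$ on $T_j$. We claim that

$$\lim_{L\to\infty}\ \sup_n\ \big(\mu\{|\tilde f_n|>L\}+\nu\{|\tilde g_n|>L\}\big)=0. \tag{9}$$

The measures of the blocks are summable, so it is enough to prove this on a fixed block $j$. If it fails there, we find $\eta>0$, a subsequence and numbers $L_n\to\infty$ such that

$$\mu\big(S_j\cap\{|\tilde f_n|>L_n\}\big)+\nu\big(T_j\cap\{|\tilde g_n|>L_n\}\big)\ge\eta .$$

Apply Lemma 2.3 with $h_n(u)=\chi((u-c_{n,j})/L_n)$, and then Lemma 2.2(ii). Along a further subsequence, $h_n(f_n)$ on $S_j$ and $h_n(g_n)$ on $T_j$ converge in norm to the same constant. This constant is zero, because zero is a median of $h_n(f_n)$ on $S_j$. But these functions have modulus 1 on sets of total measure at least $\eta$. This contradiction proves (9).

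*Step 2: The mass does not concentrate and does not leave $Z$.* By a diagonal argument, assume that $c_{n,i}-c_{n,j}$ has a limit in $[-\infty,\infty]$ for all $i,j$. Fix $\eta>0$. By (9) there are $J$ and $L$ such that, for every $n$, the sets

$$A_n=\{|\tilde f_n|\le L\}\cap\bigcup_{i\le J}S_i,\qquad B_n=\{|\tilde g_n|\le L\}\cap\bigcup_{j\le J}T_j$$

have measure at least $1-\eta$. By (6), the mass of $x_n$ outside $A_n\times B_n$ is at most $2\eta+\rho(x_n)$.

Consider the rectangle $(A_n\cap S_i)\times(B_n\cap T_j)$, where $i,j\le J$. If $c_{n,i}-c_{n,j}\to+\infty$, use Lemma 2.3 with

$$h_n(u)=\chi\Big(\frac{u-c_{n,j}}{c_{n,i}-c_{n,j}}\Big).$$

For large $n$ we have $\Delta_n\ge1/2$ on the rectangle, so its $x_n$-mass tends to zero. For each of the other pairs $(i,j)$, the function $f_n-g_n$ is bounded above on the rectangle, uniformly in $n$. Since $\kappa_n\to\kappa$, there is a constant $M$ with

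$$\limsup_n\|(x_n-M\kappa)^+\|\le2\eta .$$

As $\eta$ is arbitrary, $\{x_n\}$ is uniformly integrable and its mass on $\{\kappa=0\}$ tends to zero. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$. Its limit lies in $Q(\kappa)$ and hence vanishes outside $Z$. Thus $\int_{Z^c}x_n\to0$. By Lemma 2.2(i),

$$y_n:=x_n1_Z=\kappa_n1_Z\,e^{\tilde f_n-\tilde g_n},\qquad \|x_n-y_n\|\to0,\qquad\rho(y_n)\to0 .$$

*Step 3: The centered scaling factors converge in measure.* For positive integers $L$ put

$$b_{n,L}=e^{-\tilde g_n}1_{\{\tilde g_n\ge-L\}},\qquad I_{n,L}(s)=\int_T(\kappa_n1_Z)(s,t)\,b_{n,L}(t)\,d\nu(t).$$

We may assume that, for each $L$, the uniformly bounded sequence $\{b_{n,L}\}_n$ converges weakly in $L^2$. Replacing $\kappa_n$ by $\kappa$ changes $I_{n,L}$ by at most $e^L\|\kappa_n-\kappa\|$ in norm. After this replacement the integrals converge almost everywhere and are dominated by $e^LR\kappa$. Hence $\{I_{n,L}\}_n$ converges in norm. Also,

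$$\|1-e^{\tilde f_n}I_{n,L}\|\le\rho(y_n)+\nu\{\tilde g_n<-L\}.$$

Given $\varepsilon>0$, use (9) to choose first $M$ and then $L$ so that, for all $n$,

$$\mu\{e^{-\tilde f_n}>M\}<\varepsilon,\qquad \nu\{\tilde g_n<-L\}<\varepsilon^2/M .$$

Markov's inequality gives $\mu\{|e^{-\tilde f_n}-I_{n,L}|>\varepsilon\}<3\varepsilon$ for all large $n$. It follows that $\{e^{-\tilde f_n}\}$ is a Cauchy sequence in measure. By (9) its limit is positive and finite, so $\tilde f_n$ converges in measure to a real function $f$.

Exchanging $S$ and $T$ and passing to a further subsequence, we also get $\tilde g_n\to g$ in measure. Therefore $x_n\to\kappa1_Ze^{f-g}$ in measure. Uniform integrability gives convergence in norm. □

## 3. Convergence analysis of the three methods

**3.1.** In Sections 3.1–3.3 we assume that $\|x^0\|=1$ and $Q(x^0)\ne\emptyset$. We write $p_k=Rx^k$ and $q_k=Cx^k$. The integrand in (2) is at least $(\sqrt y-\sqrt x)^2$, so the Cauchy–Schwarz inequality gives

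$$\|y-x\|^2\le4D(y,x)\qquad\text{if }\|x\|,\|y\|\le1. \tag{10}$$

**Lemma.** *For each of the methods* (3), (4) *and* (5), *we have $\rho(x^k)\to0$.*

**Proof:** Let $(\theta_k,\theta_k')$ be alternately $(1,0)$ and $(0,1)$ for (3). Let it be $(w,1-w)$ for (4), and $\lambda_k(w,1-w)$ for (5). By the inequality between the arithmetic and geometric means, in all three cases

$$x^{k+1}\ge x^kp_k^{-\theta_k}q_k^{-\theta_k'},\qquad \|x^{k+1}\|\le\|x^k\|+(\theta_k+\theta_k')(1-\|x^k\|).$$

In particular $\|x^k\|\le1$.

Take $z\in Q(x^0)$ and a function $0\le y\le z$ with $D(y,x^0)<\infty$. Put $\delta=1-\|y\|$. The preceding inequalities give

$$D(y,x^{k+1})\le D(y,x^k)+\theta_k\int_S(Ry\ln p_k+1-p_k)\,d\mu+\theta_k'\int_T(Cy\ln q_k+1-q_k)\,d\nu .$$

For $0\le a\le1$ and $p>0$ we have $a\ln p+1-p\le(1-a)-(a\ln(a/p)-a+p)$. Thus both integrands are bounded above, all the distances $D(y,x^k)$ are finite by induction, and

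$$D(y,x^{k+1})+\theta_kD(Ry,p_k)+\theta_k'D(Cy,q_k)\le D(y,x^k)+(\theta_k+\theta_k')\,\delta. \tag{11}$$

Terms with a zero coefficient are omitted here. Summing (11), and using (10) and $\sum_k(\theta_k+\theta'_k)=\infty$, we obtain

$$\liminf_k\frac{\theta_k\|p_k-Ry\|^2+\theta_k'\|q_k-Cy\|^2}{\theta_k+\theta_k'}\le4\delta .$$

Note that $\|Ry-1\|=\|Cy-1\|=\delta$. In method (3), the marginal with the zero coefficient equals 1 for $k\ge1$. The choice $y=\min\{z,Nx^0\}$ is admissible, and it makes $\delta$ tend to zero as $N\to\infty$. Consequently $\liminf_k\rho(x^k)=0$ in all three cases.

Since $\|\Pi_1x-x\|=\|Rx-1\|$, we have $\rho(\Pi_1x)\le\rho(x)$, and the same holds for $\Pi_2$. As $\rho$ is convex, $\rho(x^k)$ is nonincreasing for (3) and (5). This settles these two cases.

For (4) we use the monotonicity argument of Byrne [6]. Put $\Psi_k=wD(p_k,1)+(1-w)D(q_k,1)$. For every $y\in L^1_+$ with $y\ll x^0$,

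$$wD(y,\Pi_1x^k)+(1-w)D(y,\Pi_2x^k)=D(y,x^{k+1})+1-\|x^{k+1}\| .$$

For $y=x^k$ the left side equals $\Psi_k$. For $y=x^{k+1}$ it is at least $\Psi_{k+1}$, by Jensen's inequality. Hence $\Psi_{k+1}\le1-\|x^{k+1}\|\le\Psi_k$. Moreover, $x^{k+1}$ lies pointwise between $\Pi_1x^k$ and $\Pi_2x^k$, so

$$1-\|x^{k+1}\|\le\|\Pi_1x^k-\Pi_2x^k\|\le\rho(x^k).$$

Thus $\Psi_k\to0$, and (10) completes the proof. □

**3.2.** The next lemma is specific to arithmetic means. Iteration (5) is unchanged if the target marginals $1,1$ and the weights $w,1-w$ are replaced by constants $a,b$ and weights $c,1-c$ with $ca=w$ and $(1-c)b=1-w$. It therefore decreases a whole family of residuals at once.

**Lemma.** *Let $\{x^k\}$ be generated by* (5), *and let $s_0\in S$ be a point of mass $m>0$. Then*

$$\sum_k e_k<\infty,\qquad\text{where }\ e_k:=\int_T|x^{k+1}(s_0,t)-x^k(s_0,t)|\,d\nu(t).$$

**Proof:** Let $I=[(1+w)/2,\,2]$. For $a\in I$ put

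$$c=\frac wa,\qquad b=b(a)=\frac{1-w}{1-c},\qquad V_k(a)=\|p_k-a\|+\|q_k-b(a)\| .$$

Then $1-c\ge\gamma:=(1-w)/(1+w)$. Fix $k$, and write $x,p,q,\lambda$ for $x^k,p_k,q_k,\lambda_k$. Formula (5) reads

$$x^{k+1}-x=\lambda x\Big[c\,\frac{a-p}{p}+(1-c)\,\frac{b-q}{q}\Big]. \tag{12}$$

Integrating over $T$, we get

$$|p_{k+1}-a|\le N_a:=(1-\lambda c)\,|p-a|+\lambda(1-c)\int_T x\,\frac{|b-q|}{q}\,d\nu. \tag{13}$$

Since $\lambda c\le(1-\lambda c)/\gamma$, formula (12) also gives

$$N_a(s_0)\ge\gamma e_k. \tag{14}$$

By Fubini's theorem and the column version of (13),

$$\|N_a\|=(1-\lambda c)\|p-a\|+\lambda(1-c)\|q-b\|,$$

$$\|q_{k+1}-b\|\le\lambda c\|p-a\|+(1-\lambda(1-c))\|q-b\| .$$

The right sides add up to $V_k(a)$. Put $a^*=p_{k+1}(s_0)$. Using (13) outside $s_0$, we obtain

$$V_k(a)\ge V_{k+1}(a)+m\big(N_a(s_0)-|a^*-a|\big)\ge V_{k+1}(a). \tag{15}$$

Let $K=\max_I|b''|$ and $F_k(a)=V_k(a)+Ka^2$. For each real $r$, the function $|r-b(a)|+Ka^2$ is a maximum of two convex functions on $I$. Hence

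$$H(a):=F_{k+1}(a)-m|a^*-a|$$

is convex on $I$, because the subtracted term is exactly the contribution of $s_0$ to $\|p_{k+1}-a\|$. Moreover, $H$ has a Lipschitz constant $\Lambda$ which does not depend on $k$.

By Lemma 3.1, $a^*$ lies in the interior of $I$ for all large $k$. For such $k$, let $\tau\in[-\Lambda,\Lambda]$ be a subgradient of $H$ at $a^*$. If $|\xi-\tau|\le m/2$ and $a\in I$, then (15), (13) and (14) give

$$\begin{aligned}F_k(a)-\xi a&\ge H(a)+mN_a(s_0)-\xi a\\&\ge H(a^*)-\xi a^*+(\tau-\xi)(a-a^*)+mN_a(s_0)\\&\ge F_{k+1}(a^*)-\xi a^*+\tfrac12m\gamma e_k .\end{aligned}$$

Define $G_k(\xi)=\min_{a\in I}(F_k(a)-\xi a)$. By (15), $G_k\ge G_{k+1}$ everywhere. We have just shown that $G_k-G_{k+1}\ge m\gamma e_k/2$ on a subinterval of $[-\Lambda-1,\Lambda+1]$ of length $m$. Therefore

$$\tfrac12m^2\gamma\,e_k\le\int_{-\Lambda-1}^{\Lambda+1}\big(G_k(\xi)-G_{k+1}(\xi)\big)\,d\xi$$

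for all large $k$. The right side is summable, since $G_k(\xi)\ge-2|\xi|$. □

**3.3.** We now prove the main result. A countable space is understood to carry the $\sigma$-algebra of all its subsets.

**Theorem.** *Let $(S,\mu)$ and $(T,\nu)$ be probability spaces, and let $x^0$ be a probability density on $S\times T$ with $Q(x^0)\neq\emptyset$.*

(i) *The sequences generated by* (3) *and* (4) *converge in $L^1$ to $\sigma(x^0)\in Q(x^0)$.*

(ii) *The sequence generated by* (5), *with $\lambda_k\in(0,1]$ and $\sum_k\lambda_k=\infty$, converges in $L^1$ to a point of $Q(x^0)$ if at least one of the following holds:*

- (a) *$\sum_k\lambda_k^2<\infty$;*
- (b) *$S$ or $T$ is countable;*
- (c) *$D(z,x^0)<\infty$ for some $z\in Q$.*

**Proof:** (i) Each step of (3) or (4) multiplies the iterate by a positive function of $s$ and a positive function of $t$. By Lemma 3.1, condition (7) holds with $\kappa_n=\kappa=x^0$. Theorem 2.4 applies.

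(ii) Suppose first that (b) holds, with $S$ countable, say. Let $A\subseteq S$ be a finite set of points of positive mass. By Lemma 3.2, the restrictions of $x^k$ to $A\times T$ converge in norm. By (6) and Lemma 3.1, the mass of $x^k$ outside $A\times T$ has upper limit at most $\mu(A^c)$, which can be made arbitrarily small. Hence $\{x^k\}$ is a Cauchy sequence. Its limit has residual zero and vanishes where $x^0$ does.

For the other two cases write $x^{k+1}=x^k(1+d_k)$, where

$$d_k(s,t)=\lambda_kw\Big(\frac1{p_k(s)}-1\Big)+\lambda_k(1-w)\Big(\frac1{q_k(t)}-1\Big)>-1 .$$

We claim that $\sum_kd_k^2<\infty$ almost everywhere. From (5) we get $p_{k+1}\ge(1-\lambda_k)p_k+\lambda_kw$. Thus $p_k\ge\min\{p_0,w\}>0$, and similarly $q_k\ge\min\{q_0,1-w\}$. This proves the claim under (a).

Under (c), apply (11) with $y=z$ and $\delta=0$. It shows that $\sum_k\lambda_k(p_k-1-\ln p_k)<\infty$ almost everywhere. On any half-line $p\ge r>0$, the function $(1/p-1)^2$ is bounded by a multiple of $p-1-\ln p$. The same argument applies to $q_k$, and the claim follows because $\lambda_k\le1$.

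Now $x^n=\kappa_n\exp\big(\sum_{k<n}d_k\big)$, where

$$\kappa_n=x^0\prod_{k<n}(1+d_k)e^{-d_k}.$$

The factors lie in $(0,1]$, so $\kappa_n$ decreases to some $\kappa$, pointwise and in norm. By the claim, the infinite product is positive almost everywhere. Hence $Q(\kappa)=Q(x^0)\ne\emptyset$. The sum $\sum_{k<n}d_k$ has the form $f_n(s)-g_n(t)$. Lemma 3.1 and Theorem 2.4 now give $x^n\to\sigma(\kappa)\in Q(x^0)$. □

**3.4.** Applying Theorem 3.3(i) to $\kappa/\|\kappa\|$ shows that $\sigma(\kappa)$ exists for every $\kappa\in L^1_+$ with $Q(\kappa)\ne\emptyset$. This settles the scaling problem. It also shows that $\sigma$ extends the entropic projection onto $Q$ continuously to all consistent data.

**Corollary.**

(i) *Let $\kappa:S\times T\to[0,\infty)$ be measurable. Call $u(s)\kappa(s,t)v(t)$ a scaling of $\kappa$ if $u$ and $v$ are measurable with values in $(0,\infty)$. Then $\kappa$ has a scaling in $Q$ if and only if it has an integrable scaling and some $z\in Q$ has the same zero set as $\kappa$, up to a null set. The scaling in $Q$ is unique. In particular, it exists for every positive integrable $\kappa$.*

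(ii) *The map $\sigma$ is norm continuous on $\{\kappa\in L^1_+\mid Q(\kappa)\neq\emptyset\}$.*

(iii) *If $\kappa\in L^1_+$, $z\in Q$ and $D(z,\kappa)<\infty$, then $D(z,\kappa)=D(z,\sigma(\kappa))+D(\sigma(\kappa),\kappa)$.*

**Proof:** (i) Necessity is clear. For sufficiency we may assume that $\kappa$ is integrable. Then $Z=\{\kappa>0\}$, so (8) is a scaling of $\kappa$. It is unique by Theorem 2.4. For positive $\kappa$ take $z=1$.

(ii) Let $\kappa_n\to\kappa$ within this set. By Theorem 3.3(i), each $\kappa_n$ has a scaling $x_n$ with $\|x_n-\sigma(\kappa_n)\|\le1/n$. These satisfy (7), so $x_n\to\sigma(\kappa)$.

(iii) We use a standard truncation. Write $x=\sigma(\kappa)$ as in (8), and put $\phi=f(s)-g(t)$. We have $z\in Q(\kappa)$, so $z$ vanishes outside $Z$. The inequalities

$$x\phi^-\le\kappa,\qquad z\phi\le z\ln(z/\kappa)-z+x$$

show that $x\phi^-$ and $z\phi^+$ are integrable. Let $\phi_L=L\chi(f/L)-L\chi(g/L)$. Then $\int x\phi_L=\int z\phi_L$, and $\phi_L^\pm$ increases to $\phi^\pm$ as $L\to\infty$. By monotone convergence, $\int x\phi$ and $\int z\phi$ are finite and equal. This is the asserted identity. □

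## 4. Examples and comments

**4.1.** Let $S=T=\mathbf R$, let $\mu$ be a Cauchy distribution and $\nu$ a normal distribution, and let $x^0$ be proportional to $e^{-(s-t)^2}$. Every $z\in Q$ satisfies $\int(s-t)^2z=\infty$, and hence $D(z,x^0)=\infty$. So there is no entropy to minimize and no finite Bregman distance to a solution.

Nevertheless $1\in Q(x^0)$. Methods (3) and (4) therefore converge in norm to the unique doubly stochastic scaling of $x^0$. The same conclusion holds for arbitrary marginals and any kernel $e^{-c}$ with $c$ finite, measurable and bounded below.

**4.2.** Consistency cannot be replaced in Theorem 2.4 by the existence of scalings with small residuals. On the unit square with Lebesgue measure, let $\kappa=1_{\{s\le t\}}$ and $x_n=ne^{n(s-t)}\kappa$. Then $\rho(x_n)\le2/n$, but the mass of $x_n$ concentrates on the diagonal. Here $Q(\kappa)$ is empty, since $\int(t-s)z=0$ for all $z\in Q$.

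**4.3.** To examine the structural hypotheses, consider a probability space $(X,P)$ with sub-$\sigma$-algebras $\mathcal F_1,\dots,\mathcal F_r$. Put

$$Q_i=\{x\in L^1_+(P)\mid E[x|\mathcal F_i]=1\},\qquad \Pi_ix=x/E[x|\mathcal F_i].$$

The three methods extend to this setting, with cyclic order in (3) and $r$ positive weights in (4) and (5). By Scheffé's lemma, $\Pi_i$ is norm continuous on the set where $E[x|\mathcal F_i]>0$ almost everywhere. Geometric means are continuous by Vitali's theorem. Thus, on consistent data, each iterate of each method depends continuously on $x^0$.

**Proposition.** *Suppose that $X$ is the disjoint union of sets $X_0$ and $X_1$, each containing subsets of arbitrarily small positive measure. Suppose also that $\bigcap_iQ_i$ is the segment joining $z_0=2\cdot1_{X_0}$ and $z_1=2\cdot1_{X_1}$. Let $\mathcal D$ be the set of probability densities $x$ for which some $z\in\bigcap_iQ_i$ satisfies $z\ll x$. Then there is no sequence of continuous maps $M_k:\mathcal D\to L^1(P)$ such that, for every $x\in\mathcal D$, the sequence $M_kx$ converges weakly to such a $z$.*

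**Proof:** Assume that such maps exist. Let $\mathcal P\subseteq\mathcal D$ be the set of almost everywhere positive densities. For each $j$, the condition $P\{x=0\}<1/j$ defines an open subset of the complete metric space of all densities. Hence $\mathcal P$ is a $G_\delta$ subset of that space, and the Baire theorem holds in $\mathcal P$. The sets

$$O_{n,i}=\Big\{x\in\mathcal P\ \Big|\ \int_{X_i}M_kx\,dP>\tfrac23\ \text{ for some }k\ge n\Big\},\qquad i=0,1,$$

are open in $\mathcal P$.

They are also dense. Given $x\in\mathcal P$, replace it by zero on a small subset of $X_{1-i}$ of positive measure, and normalize. The result $\tilde x$ belongs to $\mathcal D$ and is as close to $x$ as we wish. Its only solution is $z_i$. Thus $\int_{X_i}M_k\tilde x\,dP>2/3$ for some $k\ge n$. By continuity, $(1-\eta)\tilde x+\eta x\in O_{n,i}$ for small $\eta>0$.

Hence some $x$ belongs to all the sets $O_{n,i}$. The weak limit of $M_kx$ then has mass at least $2/3$ on both $X_0$ and $X_1$, which is impossible. □

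**4.4.** Proposition 4.3 applies as soon as either structural hypothesis of Theorem 3.3 is dropped.

*Two marginals without a density.* Let $X=(\mathbf R/\mathbf Z)\times\{0,1\}$ with the uniform measure, and let $X_0,X_1$ be its two circles. Fix an irrational $\alpha$. Let $\mathcal F_1$ and $\mathcal F_2$ be generated by $(s,i)\mapsto s$ and $(s,i)\mapsto s+i\alpha$. This is a two-marginal problem for measures carried by two parallel closed lines on the torus. The constraints are

$$x(s,0)+x(s,1)=2=x(s,0)+x(s-\alpha,1).$$

By the ergodicity of the rotation, a solution is constant on each circle. So the solutions form the required segment.

*Three marginals on countable spaces.* Let $X$ consist of points $a_n,a_n'\in X_0$ and $b_n,b_n'\in X_1$ for $n\ge1$, each of mass $2^{-n-2}$. Consider three partitions of $X$:

1. the cells $\{a_n,b_n\}$ and $\{a_n',b_n'\}$;
2. the cells $\{a_n,b_n'\}$ and $\{a_n',b_n\}$;
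3. the cells $\{a_n,b_{n+1},b_{n+1}'\}$, together with the single cell $\{b_1,b_1',a_1',a_2',\dots\}$.

Each cell has half of its mass in $X_0$, so $z_0$ and $z_1$ are solutions. For any solution, the first two partitions force $x(a_n)=x(a_n')=2-x(b_n)=2-x(b_n')$. The third then forces $x(a_n)=x(a_{n+1})$. Again the solutions form the required segment. The partitions separate the points of $X$, so this is the problem of fitting three one-dimensional marginals of a countable three-way array with zeros.

**4.5.** One case of the question in Section 1.2 is not settled here. We do not know whether (5) with $\lambda_k=1$ always converges when both spaces have nonatomic parts and every solution has infinite entropy. Its residuals tend to zero by Lemma 3.1. By the proof of Theorem 3.3, convergence would follow if $\sum_kd_k^2$ were finite almost everywhere on the support of some solution.
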